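\documentclass[lettersize,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NC}{\mathcal{N}_C}

\begin{document}

\title{Entrainment and Chaos in Operator Splitting Load-side Frequency Control: An Asymptotically Sharp Curvature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power injections vary with time, whereas load-side frequency controllers for nonsmooth costs are usually certified for constant injections. This paper asks whether the distributed proximal primal-dual (DPPD) algorithm of Wang, Liu, Cao and Chow forgets its initial state when the injections vary. We keep the stepsizes of their analysis and allow $k$ subgradient trackers of gain $\kappa\in(0,1)$ per load. The network follows either their model or the linearized swing equations, with controllable loads at load buses of damping at least one. If the smooth parts of the costs are $\beta$-strongly convex with $\beta>k(1+\kappa)^2/4$, we prove that loads, frequencies and line flows forget the initial state under every continuous injection, with load and line limits included. A periodic injection with strictly feasible mean then produces a unique periodic response of these quantities. Conversely, if $0<\beta<k/4$ and $\kappa$ is small enough, there is a network on which a smooth periodic injection, balanced at every instant, produces subharmonics of all orders and a topological horseshoe. The worst-case curvature threshold therefore tends to $1/4$ per tracker as $\kappa\to0$.
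\end{abstract}

\section{Introduction}
Load-side frequency control uses flexible demand to restore the nominal frequency at the least regulation cost. The usual design treats the grid and the controllers together as a primal-dual algorithm for an optimal load control (OLC) problem, and proves convergence after a step disturbance \cite{zhao,mallada,zwang}. With renewable generation, however, the disturbance never settles. One then needs the response to be determined by the disturbance, and not by the state in which the controllers were started. In particular, a periodic disturbance should give one periodic response. This property is called entrainment.

The available guarantees of this kind fall into two groups. The first rests on monotonicity or passivity. Subgradient saddle-point flows never increase the Euclidean distance between solutions \cite{holding}, and passivity conditions give entrainment of forced Lur'e systems \cite{guiver}. The second rests on contraction in a weighted norm \cite{cisneros,centorrino}. Some such structure is needed, because stability for every constant input is compatible with sensitive or chaotic responses to periodic inputs \cite{fromion,sontag}.

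For nonsmooth costs, Wang, Liu, Cao and Chow \cite{wang} replaced the subgradient flow by the distributed proximal primal-dual (DPPD) algorithm. It splits off the nonsmooth term and estimates its subgradient by an auxiliary state, which we call a tracker. Trackers of this form appear in \cite{wei1}, and several of them are used in \cite{wei2}. The load trajectories become continuously differentiable, but the flow is no longer monotone. The convergence proof in \cite{wang} assumes constant injections and a strong convexity modulus $\beta>1$, which can be arranged by rescaling the costs. Sinusoidal injections are only simulated. This leads to our question: \emph{does the splitting preserve entrainment, and does the answer really depend on the scale of the costs?}

The closest result we know is that of Centorrino et al. \cite{centorrino}. They prove that proximal gradient dynamics with proportional-integral multipliers are nonexpansive in a quadratic norm. Their costs need not be separable. However, they have one proximal operator, equality constraints and no plant, and they require equal proportional and integral gains and a proximal parameter at most the reciprocal of the largest curvature. DPPD has trackers, inequality multipliers and a network in the loop, and its curvature has no prescribed upper bound. In this setting no single quadratic form works for all costs (Remark~\ref{rem:quad}).

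Our contributions concern the stepsizes analyzed in \cite{wang}, $k$ trackers of gain $\kappa\in(0,1)$ per load, and the two linear network models of Section III.

1) For $\beta>k(1+\kappa)^2/4$, we construct a piecewise quadratic Lyapunov function for the difference of two solutions. It shows that loads, frequencies and flows forget the initial state under every continuous injection. Entrainment follows for periodic injections with strictly feasible mean.

2) For $0<\beta<k/4$ and $\kappa$ below an explicit bound, we construct a network and a smooth periodic injection with a chaotic response. The optimal load in this example is zero at all times.

3) Hence the curvature needed on all networks tends to $k/4$ as $\kappa\to0$. We bound this threshold for fixed $\kappa$, but do not determine it exactly.

Section II collects preliminaries, and Section III states the model and the problem. Section IV designs the Lyapunov function. Section V gives the main theorems, Section VI applies them to three cases, and Section VII concludes. The longer proofs are in the Appendix.

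\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the supremum over time and components, and $\mathbf 1$ is the all-ones vector. The mean of a periodic signal is $\langle\cdot\rangle$. The prefix $\Delta$ denotes the difference between two solutions driven by the same injection.

\section{Preliminaries}
\subsection{Proximal Operator}
For a closed proper convex function $f$ on $\R$, let $\prox_f(a)$ be the minimizer of $f(x)+\frac12(x-a)^2$. This map is nondecreasing and nonexpansive, so for all $a,a'$,
\begin{equation}\label{slope}
\prox_f(a)-\prox_f(a')=\sigma(a-a')
\end{equation}
with some $\sigma\in[0,1]$. The projection $\mathcal P_\Omega$ on an interval is a special case. We write $\sat_R=\mathcal P_{[-R,R]}$, so that $\prox_{R|\cdot|}(a)=a-\sat_R(a)$.

\subsection{Horseshoes}
Let $\Phi$ be a continuous map, $\Lambda$ a compact set with $\Phi(\Lambda)\subseteq\Lambda$, and $\varsigma:\Lambda\to\{-1,1\}$ a continuous function. The itinerary of $x\in\Lambda$ is $(\varsigma(\Phi^jx))_{j\ge0}$. We call $\Lambda$ a \emph{horseshoe} if every sequence of signs is an itinerary, and every $J$-periodic sequence is the itinerary of a fixed point of $\Phi^J$. Then $\Phi|_\Lambda$ has topological entropy at least $\ln2$. This is the sense in which we use the word chaos.

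\section{System Model and Problem Statement}
\subsection{Power network model}
The network is a connected graph with $n$ buses and incidence matrix $C$. The diagonal matrices $B$ and $D$ contain the positive line susceptances and damping coefficients, and $L=CBC^T$. Controllable loads sit at a nonempty set $\NC$ of buses and satisfy $d_i\in\Omega_i=[\underline d_i,\overline d_i]$. At the other buses $d_i=0$. The injection $p(t)\in\R^n$ is continuous in time. With frequency deviations $\omega$ and line flows $P$, the power imbalance is
$$u_1=p-d-D\omega-CP .$$
We treat two models:
\begin{align}
\text{Model I:}&\quad 2\dot\omega=u_1,\quad \dot P=C^T(\omega+u_1),\label{m1}\\
\text{Model II:}&\quad M\dot\omega=u_1,\quad \dot P=BC^T\omega.\label{m2}
\end{align}
Model I is the one analyzed in \cite[Sec.~V]{wang}. Model II consists of the linearized swing equations, with a diagonal inertia matrix $M\ge0$. In Model II we always assume
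\begin{equation}\label{loadbus}
M_i=0,\quad D_i\ge1\qquad\text{for all } i\in\NC,
\end{equation}
as in the test system of \cite{wang}. Where $M_i=0$, the frequency $\omega_i$ is determined by $u_{i,1}=0$ and is not a state.

A circulating flow in $\ker C$ stays constant and affects no other variable. We therefore take $P\in\operatorname{range}C^T$ in Model I and $P\in\operatorname{range}BC^T$ in Model II.

\subsection{DPPD algorithm}
The cost of load $i\in\NC$ on $\Omega_i$ is $f_i=f_{i,0}+\sum_{j=1}^k\varphi_{i,j}$, where $k\ge1$. The following assumption is in force throughout.

\begin{assumption}\label{as}
Each $f_{i,0}:\R\to\R$ is $\beta$-strongly convex, with $\beta>0$, and has a locally Lipschitz derivative. Each $\varphi_{i,j}:\R\to\R$ is convex.
\end{assumption}

Write the line limits $\underline P\le BC^T\hat\theta\le\overline P$ as $A\hat\theta\le b$, with $A=\mathrm{col}\{BC^T,-BC^T\}$. For a fixed $p$, the OLC problem is
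\begin{equation}\label{olc}
\min_{d_i\in\Omega_i,\,\hat\theta}\ \sum_{i\in\NC}f_i(d_i)\quad
\text{s.t.}\quad p=d+L\hat\theta,\ \ A\hat\theta\le b .
\end{equation}
We call $p$ \emph{strictly feasible} if some feasible point has $A\hat\theta<b$ and $d_i\in\operatorname{int}\Omega_i$ for all $i\in\NC$. Put
\begin{gather*}
u_2=p-d-L\hat\theta,\qquad w=\omega+u_1+\mu+u_2,\\
\pi=\max\{\nu+A\hat\theta-b,0\},
\end{gather*}
where the maximum is componentwise. We refer to $w$ as the price. With the stepsizes of \cite[Sec.~V]{wang} and $\kappa\in(0,1)$, DPPD is
\begin{subequations}\label{dppd}
\begin{align}
\dot z_{i,j}&=\kappa\big[d_i-\prox_{\varphi_{i,j}}(d_i+z_{i,j})\big],\label{dz}\\
\dot d_i&=\mathcal P_{\Omega_i}\Big(d_i-f_{i,0}'(d_i)-\sum_jz_{i,j}+w_i\Big)-d_i,\label{dd}\\
\dot{\hat\theta}&=L(\mu+u_2)-A^T\pi,\label{dth}\\
2\dot\mu&=u_2,\qquad 2\dot\nu=\pi-\nu .
\end{align}
\end{subequations}
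For $k=1$ this is the controller of \cite{wang}, whose variable $\eta$ equals $-z/\kappa$. The use of several trackers is suggested in \cite[Sec.~IV-B]{wang}.

The sum $\mathbf1^T\hat\theta$ is constant and plays no role, so we set it to zero. We start with $d_i(0)\in\Omega_i$, and \eqref{dd} keeps $d_i$ there. On this set the vector field is globally Lipschitz. Thus the closed-loop state $x(t)$ exists and is unique for all $t\ge0$.

\subsection{Problem statement}
The closed loop \emph{forgets its initial state} under $p$ if $(\Delta d,\Delta\omega,\Delta P)\to0$ for every pair of solutions. It \emph{entrains} to a $T$-periodic $p$ if, in addition, every solution converges to a $T$-periodic solution. The multipliers are left out of the first definition, since they can be nonunique even for constant $p$.

Fix either model. Let $\beta^*(k,\kappa)$ be the infimum of those $\beta$ for which the closed loop forgets its initial state for all networks, limits, continuous injections and costs satisfying Assumption~\ref{as}. Our problem is to locate $\beta^*$.

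\section{Lyapunov Function Design}
Fix two solutions driven by the same injection. We first bound the extent to which one load fails to be incrementally passive. We then show that the terms $u_1,u_2$ in the price, and the damping in Model II, make up the deficit.

For $i\in\NC$, let $\lambda_i=\Delta\omega_i$ in Model I. In Model II, let $\lambda_i$ solve $\lambda_i+2\dot\lambda_i=\Delta\omega_i$ with $\lambda_i(0)=0$. Put $\lambda_i=0$ at the other buses. In both models,
\begin{equation}\label{wm}
\Delta w_i=m_i+2\dot m_i,\quad m_i:=\lambda_i+\Delta\mu_i,\quad i\in\NC .
\end{equation}

\subsection{The loads}
For scalars $d$ and $e$, define
\begin{equation}\label{S}
S(d,e)=\max_{a}\Big\{a(\beta d-e)-\frac\beta4a^2\Big\},
\end{equation}
where $a$ ranges over the closed segment between $0$ and $d$. This function is locally Lipschitz and piecewise quadratic. It satisfies $S(-d,-e)=S(d,e)$ and $0\le S\le|d|\,|\beta d-e|$. Let
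$$W_i=\frac{\Delta d_i^2}{2}+\sum_j\frac{\Delta z_{i,j}^2}{2\kappa}
+S\Big(\Delta d_i,\,m_i-\sum_j\Delta z_{i,j}\Big).$$

\begin{lemma}\label{lem:load}
Let $\beta\ge\frac14$, $\varepsilon_0=\beta-k(1+\kappa)^2/4$ and $r_{i,j}=\Delta\dot z_{i,j}/\kappa$. For almost all $t$,
\begin{multline}\label{loadineq}
\dot W_i\le\Delta w_i\Delta d_i+2\dot m_i^2-\varepsilon_0\Delta d_i^2\\
-\sum_j\Big(|r_{i,j}|-\frac{1+\kappa}2|\Delta d_i|\Big)^2 .
\end{multline}
\end{lemma}

\begin{IEEEproof}
Drop $\Delta$ and the index $i$. Put $u=2\dot m$, $e=m-\sum_jz_j$ and $g=\beta d-e$. By \eqref{slope}, \eqref{wm} and strong convexity,
$$\dot d=\sigma\big[(1-h)d+e+u\big]-d$$
at each time, for some $\sigma\in[0,1]$ and $h\ge\beta$. We claim that for $d\ne0$ the partial derivatives of $S$ satisfy $|S_e|\le|d|$ and
\begin{equation}\label{core}
(d+S_d)\dot d+\tfrac12S_eu\le(u-g)d+\tfrac12u^2 .
\end{equation}

By symmetry, take $d>0$. Then $S$ equals $0$, $g^2/\beta$ and $gd-\beta d^2/4$ on the regions $g\le0$, $0\le g\le\beta d/2$ and $g\ge\beta d/2$, respectively. It is continuously differentiable on $d>0$. For $g\le0$ its gradient is zero. For $g>0$,
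$$S_e=-a,\qquad S_d=\beta a+y,$$
where $a=\min\{d,2g/\beta\}$ and $y=g-\beta a/2\ge0$. In particular $|S_e|\le d$ and $d+S_d>0$, so the worst case in \eqref{core} is $h=\beta$.

The inequality is affine in $\sigma$, and it suffices to check $\sigma=1$ and $\sigma=0$. In these two cases, the maximum over $u$ of the left side minus the right side is
\begin{align*}
Q_1&=-gS_d+\tfrac12\big(S_d+\tfrac12S_e\big)^2,\\
Q_0&=-d^2-dS_d+gd+\tfrac12\big(d-\tfrac12S_e\big)^2 .
\end{align*}
For $g\le0$ we get $Q_1=0$ and $Q_0=gd-d^2/2<0$. For $g>0$, substituting $g=\beta a/2+y$ gives
\begin{align*}
Q_1&=-\tfrac12\big(\beta-\tfrac14\big)a^2-\tfrac12(1+\beta)ay-\tfrac12y^2\le0,\\
Q_0&=-\tfrac18(d-a)(4d+a)-\tfrac12\big(\beta-\tfrac14\big)ad\le0 .
\end{align*}
This proves the claim. Since $\dot e=u/2-\kappa\sum_jr_j$, it follows that
\begin{equation}\label{core2}
\frac{\mathrm d}{\mathrm dt}\Big(\frac{d^2}2+S\Big)\le(u-g)d+\frac{u^2}2+\kappa|d|\sum_j|r_j|
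\end{equation}
when $d\neq0$. When $d=0$, the nonnegative function $d^2/2+S$ vanishes, so its time derivative is zero if it exists. Hence \eqref{core2} holds almost everywhere.

By \eqref{slope}, $r_j=d-\tau_j(d+z_j)$ with $\tau_j\in[0,1]$. Thus $(d-r_j)(z_j+r_j)\ge0$, that is,
$$\frac{\mathrm d}{\mathrm dt}\frac{z_j^2}{2\kappa}=z_jr_j\le z_jd+r_jd-r_j^2 .$$
Add these inequalities to \eqref{core2} and use $u-g+\sum_jz_j=w-\beta d$. Completing the squares in $|r_j|$ gives \eqref{loadineq}.
\end{IEEEproof}

\subsection{The network}
Let $V_N=\|\Delta\mu\|^2+\frac12\|\Delta\hat\theta\|^2+\|\Delta\nu\|^2+V_P$, where in Models I and II, respectively,
\begin{align*}
V_P&=\Delta\omega^T(I+D)\Delta\omega+\tfrac12\|\Delta P\|^2,\\
V_P&=\tfrac12\Delta\omega^TM\Delta\omega+\tfrac12\Delta P^TB^{-1}\Delta P+2\|\lambda\|^2 .
\end{align*}

\begin{lemma}\label{lem:net}
In both models,
$$\dot V_N\le-\Delta w^T\Delta d-4\|\dot\lambda\|^2-4\|\Delta\dot\mu\|^2-4\|\Delta\dot\nu\|^2 .$$
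Moreover, \eqref{m1} and \eqref{m2} are exponentially stable linear systems with input $p-d$.
\end{lemma}

\begin{IEEEproof}
Drop $\Delta$. We have $L\hat\theta=-d-u_2$, and \eqref{slope} gives $\pi^T(\nu+A\hat\theta-\pi)\ge0$. Therefore
\begin{align*}
\dot V_N-\dot V_P&=\mu^Tu_2+(\mu+u_2)^TL\hat\theta-\pi^TA\hat\theta+\nu^T(\pi-\nu)\\
&\le-(\mu+u_2)^Td-\|u_2\|^2-\|\pi-\nu\|^2 .
\end{align*}
In Model I, substituting $CP=-d-D\omega-u_1$ gives
$$\dot V_P=-(\omega+u_1)^Td-\omega^TD\omega-\|u_1\|^2,$$
and $\|u_1\|^2\ge4\|\dot\lambda\|^2$. In Model II,
$$\dot V_P=-\omega^Td-\omega^TD\omega+4\lambda^T\dot\lambda .$$
Here \eqref{loadbus} gives $u_1^Td=0$ and $\omega^TD\omega\ge\|\lambda+2\dot\lambda\|^2\ge4\lambda^T\dot\lambda+4\|\dot\lambda\|^2$. The inequality follows.

With zero input, the same computations show that $V_P$, without the term in $\lambda$, decreases at least at the rate $\omega^TD\omega$. If $\omega\equiv0$, then $CP=0$ and so $P=0$. LaSalle's principle gives asymptotic stability, which is exponential by linearity.
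\end{IEEEproof}

\begin{remark}\label{rem:quad}
Piecewise quadratic incremental Lyapunov functions have been used for Lur'e systems \cite{waitman}. Here no positive definite form $\Delta x^TQ\Delta x$ can be nonincreasing for all costs. Take one bus in Model I, with $k=1$, $\varphi_{1,1}=0$ and $f_{1,0}=hd^2/2$. Letting $h\to\infty$ in the unsaturated region shows that $Q$ has no cross terms involving $d$. In the saturated region, the Jacobian has a simple zero eigenvalue, with right eigenvector along $\mu$ and left eigenvector $\mu-d/2$. The matrix $Q$ must map the first to a multiple of the second, which requires a cross term.
\end{remark}

\section{Entrainment and Chaos Analysis}
\subsection{Entrainment}
\begin{theorem}\label{thm:forget}
Consider Model I, or Model II with \eqref{loadbus}, and let $\beta>k(1+\kappa)^2/4$. Under every continuous injection the closed loop forgets its initial state, and any two solutions satisfy
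\begin{equation}\label{inc}
\|\Delta x(t)\|^2+\int_0^t\|\Delta d\|^2\le c\,\|\Delta x(0)\|^2 .
\end{equation}
The constant $c$ depends only on $\beta$, $k$, $\kappa$, and the ranges of the $D_i$, the susceptances and the nonzero $M_i$. In addition, $\Delta\dot z$, $\Delta\dot\mu$ and $\Delta\dot\nu$ are square integrable.
\end{theorem}

\begin{IEEEproof}
Let $V=V_N+\sum_{i\in\NC}W_i$. Lemmas \ref{lem:load} and \ref{lem:net} give
\begin{multline}\label{Vdot}
\dot V\le-\varepsilon_0\|\Delta d\|^2-2\|\dot\lambda-\Delta\dot\mu\|^2-4\|\Delta\dot\nu\|^2\\
-\sum_{i,j}\Big(|r_{i,j}|-\frac{1+\kappa}2|\Delta d_i|\Big)^2
\end{multline}
almost everywhere, with $\varepsilon_0>0$. The bounds on $S$ show that $V\ge c_1\|\Delta x\|^2$ and $V(0)\le c_2\|\Delta x(0)\|^2$, with positive constants of the stated kind. Integration proves \eqref{inc}.

Since $\Delta d$ is square integrable and has a bounded derivative, $\Delta d\to0$. The signals $\Delta\omega$, $\Delta P$ and $\dot\lambda$ are outputs of an exponentially stable linear system driven by $\Delta d$. Hence they tend to zero and are square integrable. The last assertion now follows from \eqref{Vdot}.
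\end{IEEEproof}

Theorem \ref{thm:forget} does not require feasibility. To obtain a periodic solution, it is enough to impose strict feasibility on the mean injection.

\begin{theorem}\label{thm:entrain}
Under the conditions of Theorem \ref{thm:forget}, let $p$ be $T$-periodic with $\langle p\rangle$ strictly feasible. Then the closed loop entrains to $p$. The periodic response has $\langle\omega\rangle=0$, and in Model II it has $\underline P\le\langle P\rangle\le\overline P$.
\end{theorem}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remark}
For $k=1$, the number $(1+\kappa)^2/4$ is implicit in the choice of constants in \cite[App.~B]{wang}. That proof compares a solution with an equilibrium. Theorems \ref{thm:forget} and \ref{thm:entrain} compare two moving solutions, along which the curvature and the active limits may change arbitrarily often.
\end{remark}

\subsection{Chaos}
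\begin{theorem}\label{thm:chaos}
Let $k\ge1$, $\kappa\in(0,1)$ and $\beta>0$. Suppose that either
\begin{equation}\label{cond}
\beta<\frac k4\quad\text{and}\quad\kappa<\frac{\beta\,(1-4\beta/k)^2}{4(1+\beta)},
\end{equation}
or $\beta$ is sufficiently small in terms of $k$ and $\kappa$. Then, for each of the two models, there is a network with two controllable loads, both having
$$f_{i,0}(d)=\tfrac\beta2d^2,\qquad\varphi_{i,j}(d)=|d|,\qquad\Omega_i=[-1,1],$$
and there is a $T$-periodic injection $p\in C^\infty$, such that:

1) $\mathbf1^Tp(t)=0$, each $p(t)$ and the mean $\langle p\rangle$ are strictly feasible, and the optimal load in \eqref{olc} is zero at all times;

2) the time-$T$ map of the closed loop has a horseshoe $\Lambda$;

3) if the itineraries of two points of $\Lambda$ differ in infinitely many places, then neither $\Delta d$ nor $\Delta\omega$ tends to zero.
\end{theorem}

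\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Statement 3 can be applied to a solution and its translate by a multiple of $T$. For every $J$ it gives a frequency response that is $JT$-periodic and not $jT$-periodic for any $1\le j<J$. It also gives responses that approach no subharmonic at all.

\begin{corollary}\label{cor}
In both models, $0<\beta^*(k,\kappa)\le k(1+\kappa)^2/4$. For $\kappa\le1/196$,
$$\frac k4\big(1-7\sqrt\kappa\big)\le\beta^*(k,\kappa)\le\frac k4(1+\kappa)^2 .$$
In particular, $\beta^*(k,\kappa)\to k/4$ as $\kappa\to0$.
\end{corollary}

\begin{IEEEproof}
The class of admissible costs shrinks as $\beta$ grows, so the first claim follows from Theorems \ref{thm:forget} and \ref{thm:chaos}. If $\kappa\le1/196$, then $\beta=\frac k4(1-7\sqrt\kappa)\ge\frac18$. The upper bound on $\kappa$ in \eqref{cond} is then at least $49\kappa/36$, so \eqref{cond} holds.
\end{IEEEproof}

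\begin{remark}
The constant has an informal energy interpretation. Let $z$ be the sum of $k$ equal tracker increments. At a kink the trackers act as a capacitor with energy $z^2/(2k\kappa)$. Away from the kink they lose this energy at the rate $z^2/k$, whatever the load does. If the price increment is then held at $z/2$, the load increment approaches $-z/(2\beta)$, and the network receives energy at the rate $z^2/(4\beta)$. There is a net gain exactly when $\beta<k/4$.
\end{remark}

\section{Case Studies}
The following cases are consequences of the theorems for the stepsizes in \eqref{dppd}. They involve no simulation.

\subsection{The IEEE 39-bus system}
The test system of \cite{wang} has controllable loads at load buses 12--20, $D_i=1$, $k=1$, and $f_{i,0}=a_id_i^2$ with $a_i\ge0.5$. We may take $\beta=1$, so Theorem \ref{thm:forget} covers its linearized swing model for every $\kappa\in(0,1)$. Suppose that the sinusoidal disturbance used there, of period 6~s, is sustained around a strictly feasible injection. By Theorem \ref{thm:entrain}, the frequency deviations converge to a unique response of that period with zero mean, whatever the amplitude.

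\subsection{Changing the unit of cost}
Take $k=1$, $\kappa=1/200$ and the cost $d^2/16+|d|$ on $[-1,1]$. Here $\beta=1/8$, and \eqref{cond} reads $\kappa<1/144$. So some network has a chaotic response. Now multiply the costs by three. The optimal loads do not change, but the same network entrains to the same injection by Theorem \ref{thm:entrain}.

\subsection{Changing the splitting}
Take $\kappa=1/30$ and the cost $d^2+16|d|$ on $[-1,1]$, so that $\beta=2$. With one tracker, Theorem \ref{thm:forget} applies on every network. With sixteen trackers, one for each copy of $|d|$, condition \eqref{cond} reads $\kappa<1/24$, and some network has a chaotic response. Only the splitting differs between these two controllers.

\section{Conclusion}
In the two linear models studied here, DPPD forgets its initial state when $\beta>k(1+\kappa)^2/4$. It then entrains to periodic injections with strictly feasible mean. Below $k/4$, sufficiently slow trackers allow chaos. The exact value of $\beta^*(k,\kappa)$ for fixed $\kappa$ remains open. The chaotic example is a worst-case construction, with many buses, strong damping and a long period, and we do not claim that its horseshoe is attracting.

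\section*{Appendix}
\subsection{Proof of Theorem \ref{thm:entrain}}
1) \emph{Boundedness.} Fix a solution, and let $c$ denote positive constants independent of time. The signals $d$ and $\dot d$ are bounded, and so are $\omega$, $P$ and $u_1$ by Lemma \ref{lem:net}. If $z_{i,j}\ge\max\partial\varphi_{i,j}(\overline d_i)$, then $\prox_{\varphi_{i,j}}(d_i+z_{i,j})\ge d_i$ and $\dot z_{i,j}\le0$. A symmetric bound holds from below, so $z$ is bounded. It remains to bound $Y=(\mu,\hat\theta,\nu)$.

Let $(\tilde d,\tilde\theta)$ be a strictly feasible point for $\langle p\rangle$, with margin $\delta>0$ in all inequalities. Put
$$v=\mu+u_2,\quad q=d+\dot d,\quad g=d+\int_0^t(p-\langle p\rangle).$$
Both $g$ and $\dot g$ are bounded. For $i\in\NC$, \eqref{dd} gives $q_i=\mathcal P_{\Omega_i}(v_i+O(1))$, and hence $v_i(q_i-\tilde d_i)\ge\delta|v_i|-c$. Consider
$$U=\|\mu\|^2+\tfrac12\|\hat\theta-\tilde\theta\|^2+\|\nu\|^2-\mu^Tg .$$
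We have $L(\hat\theta-\tilde\theta)=\dot g-(q-\tilde d)-u_2$ and $\pi^T(\nu+A\hat\theta-b-\pi)=0$. These identities give
\begin{multline*}
\dot U=-\|u_2\|^2+u_2^T(\dot g-\tfrac12g)-v^T(q-\tilde d)\\
-\|\pi-\nu\|^2+\pi^T(A\tilde\theta-b).
\end{multline*}
Fix $i_0\in\NC$. Using $\pi\ge0$ and absorbing linear terms into the squares, we obtain
\begin{equation}\label{Udot}
\dot U\le c-\tfrac\delta2\Theta,\quad\Theta:=\|u_2\|+\|\pi\|+\|\nu\|+|\mu_{i_0}| .
\end{equation}

Let $\mathcal I=1+\int_t^{t+1}\Theta$. On $[t,t+1]$, the $L^1$ norms of $\nu$, $\dot\nu$, $\dot\mu$ and $\mu_{i_0}$ are $O(\mathcal I)$. So is that of $\hat\theta$, since $L\hat\theta=p-d-u_2$ and $\mathbf1^T\hat\theta=0$. Multiply \eqref{dth} by $\chi(s)=6(s-t)(t+1-s)$ and integrate by parts. This gives $L\int\chi\mu=O(\mathcal I)$.

Since $\int\chi\mu_{i_0}=O(\mathcal I)$ and $\ker L$ is spanned by $\mathbf1$, we get $\int\chi\mu=O(\mathcal I)$. The bound on $\dot\mu$ then gives $\mu=O(\mathcal I)$ throughout the interval. By \eqref{dth}, the $L^1$ norm of $\dot{\hat\theta}$ is also $O(\mathcal I)$. Thus $\|Y(t)\|\le c\,\mathcal I$, and \eqref{Udot} yields
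$$U(t+1)-U(t)\le c-\|Y(t)\|/c .$$
Now $\|Y\|^2/c-c\le U\le c\|Y\|^2+c$. So $U(t+1)\le U(t)$ whenever $U(t)$ exceeds a fixed level, while $\dot U\le c$ always. Hence $U$ and $Y$ are bounded.

2) \emph{Convergence.} Choose multiples $t_l\to\infty$ of $T$ such that $x(t_l)$ converges. Then $x(\cdot+t_l)$ converges locally uniformly to a bounded solution $x^\circ$. Apply Theorem \ref{thm:forget} to $x(\cdot+T)$ and $x$, and pass to the limit along $t_l$. The components $d,\omega,P$ of $x^\circ(t+T)-x^\circ(t)$ vanish, and its components $z,\mu,\nu$ are constant. These constants are zero because $x^\circ$ is bounded. The relation $L\hat\theta=p-d-2\dot\mu$ shows that $\hat\theta^\circ$ is $T$-periodic too.

So $x^\circ$ is $T$-periodic. By \eqref{inc}, $\|x(t)-x^\circ(t)\|^2\le c\|x(t_l)-x^\circ(0)\|^2$ for $t\ge t_l$. Therefore $x-x^\circ\to0$.

3) \emph{Means.} Averaging along $x^\circ$ gives $\langle u_1\rangle=\langle u_2\rangle=0$ and $C^T\langle\omega\rangle=0$. Hence $D\langle\omega\rangle+C\langle P\rangle=L\langle\hat\theta\rangle$, and $\langle\omega\rangle$ is a multiple of $\mathbf1$. Multiplying by $\mathbf1^T$ gives $\langle\omega\rangle=0$. In Model II it follows that $\langle P\rangle=BC^T\langle\hat\theta\rangle$. Finally, $0=\langle\pi-\nu\rangle\ge A\langle\hat\theta\rangle-b$. \hfill$\blacksquare$

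\subsection{Proof of Theorem \ref{thm:chaos}}
Steps 1--3 approximate a tent map by the flow of an auxiliary control system. Steps 4 and 5 reproduce that flow in DPPD, and Steps 6 and 7 draw the conclusions. Building maps from compositions and limits of flows is a familiar device, used for example in \cite{li}. Stepwise forcing is used to produce horseshoes in \cite{sovrano}, and Step 6 is a covering argument of the type in \cite{zg}. In this proof $\pi$ in an angle has its usual meaning.

\medskip
1) \emph{An auxiliary system.} Let $N\ge2$ be an integer, to be fixed in Step 2, and put $\epsilon=1/(2N)$ and $\alpha=\epsilon/(k\kappa)$. For $\gamma\ge0$, consider the state $\xi=(d,z,m,y)\in\R^4$, with the maximum norm, and the system
\begin{subequations}\label{aux}
\begin{align}
\dot d&=\sigma\big[(1-\beta)d-z+v+\rho\big]-d,\\
\dot z&=\kappa\big[\min\{kd+z+kc,0\}-\min\{kc,0\}-z\big],\label{auxz}\\
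\dot m&=-\epsilon d-\gamma y,\qquad\dot y=\gamma v,\label{tank}
\end{align}
\end{subequations}
where $v=m-2\epsilon d-2\gamma y$. The controls $\sigma\in\{0,1\}$ and $\rho,c\in\R$ are piecewise constant.

For a compact set of initial states and a finite time, a large negative $c$ turns \eqref{auxz} into $\dot z=k\kappa d$. A large positive $c$ turns it into $\dot z=-\kappa z$. The value $c=0$ gives $\dot z=\kappa\min\{kd,-z\}$.

Call a continuous map of $\R^4$ \emph{realizable} if the following holds for every compact set and every tolerance: for all sufficiently small $\gamma>0$, some flow map of \eqref{aux} approximates it on that set within that tolerance. Realizable maps are closed under composition and locally uniform limits. They include the flow maps for $\gamma=0$. In particular, the following maps are realizable.

(i) \emph{Rotation} $\mathsf R_\phi$, for $\phi>0$. Use $\sigma=0$ and $\dot z=k\kappa d$ for the time $\phi/\gamma$. Then $\dot d=-d$, and $z+k\kappa d$ is constant. The variable $\tilde m=m-\epsilon d$ obeys $\dot{\tilde m}=-\gamma y$ and $\dot y=\gamma(\tilde m-\epsilon d-2\gamma y)$. As $\gamma\to0$, the flow map tends to
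$$\mathsf R_\phi\xi=\big(0,\ z+k\kappa d,\ \mathrm{Rot}_\phi(m-\epsilon d,y)\big),$$
where $\mathrm{Rot}_\phi$ is the planar rotation. The map $\mathsf R_{2\pi}$ is a retraction onto $\{d=0\}$.

(ii) \emph{Equalization} $\mathsf E_\rho$. Use $\gamma=0$, $\sigma=1$, $\dot z=k\kappa d$ and a constant $\rho$. Then $y$ and $m+\alpha z$ are constant, and $(d,m-z+\rho)$ is a damped linear oscillator. Letting the time tend to infinity gives
$$\mathsf E_\rho\xi=(0,m'+\rho,m',y),\qquad m'=\frac{m+\alpha z-\alpha\rho}{1+\alpha}.$$
The map $\mathsf E_0$ is a retraction onto the plane $\Pi=\{d=0,\ z=m\}$.

(iii) \emph{Reset} $\mathsf Z$ and \emph{rectification} $\mathsf Z_-$. Apply $\mathsf R_{2\pi}$, and then use $\gamma=\sigma=0$ for a time tending to infinity. With $\dot z=-\kappa z$, this replaces $z$ by $0$. With $c=0$, it replaces $z$ by $\min\{z,0\}$. The other coordinates do not move.

\medskip
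2) \emph{An expanding map.} Let $H=\alpha z^2+m^2+y^2$. Use $\gamma=\rho=0$, $\sigma=1$ and $\dot z=-\kappa z$ for a time $\delta$, and then apply $\mathsf R_{2\pi}$. This defines a realizable linear map $\mathsf G$ that leaves $y$ unchanged. It sends $(0,-1,m_0,y)$ to a point with
$$z=k\kappa d(\delta)-e^{-\kappa\delta},\quad m=m_0-\epsilon\Big(\int_0^\delta d+d(\delta)\Big).$$
As $\epsilon\to0$, the increase of $H$ is therefore $2\epsilon(\Gamma+o(1))$, where
$$\Gamma=-m_0\Big(\int_0^\delta d+d(\delta)\Big)+\frac{(k\kappa d(\delta)-e^{-\kappa\delta})^2-1}{2k\kappa}$$
is evaluated along $\dot d=-\beta d+e^{-\kappa t}+m_0$, $d(0)=0$. We show that $\Gamma>0$ for suitable $m_0$ and $\delta$.

Under \eqref{cond}, take $m_0=-\frac12$ and $\delta=(1-4\beta/k)/(2\kappa)$. On $[0,\delta]$ we have $0\le\frac12-\kappa t\le e^{-\kappa t}+m_0\le\frac12$. Hence $0\le d\le1/(2\beta)$, and
$$\beta\int_0^\delta d\ge\frac{\delta-\kappa\delta^2}2-d(\delta),\quad
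\Gamma\ge\frac12\int_0^\delta d-\frac\delta k-\frac{d(\delta)}2 .$$
Combining these bounds gives
\begin{align*}
4\beta\Gamma&\ge\Big(1-\frac{4\beta}k\Big)\delta-\kappa\delta^2-\frac{1+\beta}\beta\\
&=\frac{(1-4\beta/k)^2}{4\kappa}-\frac{1+\beta}\beta>0 .
\end{align*}

For the other alternative, first set $\beta=0$ and $m_0=-1/(\kappa\delta)$. Then $d(t)=(1-e^{-\kappa t}-t/\delta)/\kappa$, and
$$\lim_{\delta\to\infty}\Gamma=\frac1{2\kappa^2}-\frac1{2k\kappa}>0 .$$
Fix a large $\delta$. By continuity, $\Gamma>0$ for all sufficiently small $\beta$.

In either case, fix $N$ so large that $H$ strictly increases. On $\Pi$ use the coordinates $(X,y)$, with $X=\sqrt{1+\alpha}\,m$, so that $H=X^2+y^2$. The increase of $H$ does not depend on $y$. For large $y$, both the initial point and its image satisfy $z^2\le m^2+y^2$, so each can be rotated into $\Pi$ without changing $H$. Consequently some linear map $\mathsf E_0\mathsf R_{\phi'}\mathsf G\mathsf R_\phi$ sends a vector of $\Pi$ to a strictly longer vector of $\Pi$.

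\medskip
3) \emph{The tent map.} We identify a map of $\Pi$ with its extension to $\R^4$ through the retraction $\mathsf E_0$. Three kinds of maps of $\Pi$ are realizable.

First, $\mathsf E_0\mathsf R_\phi$ equals the rotation of $(X,y)$ by $\phi/\sqrt{1+\alpha}$, up to $O(\phi^2)$. The limits of $(\mathsf E_0\mathsf R_{\phi/j})^j$ as $j\to\infty$ thus give all rotations.

Second, $\mathsf E_0\mathsf Z\mathsf E_\rho$ fixes $y$ and contracts $m$ towards $-\rho/(1+\alpha)$ by the factor $1/(1+\alpha)$. Its iterates give $(X,y)\mapsto(a,y)$, for any $a\in\R$.

Third, $\mathsf E_0\mathsf Z_-$ fixes $y$, keeps negative $m$, and divides positive $m$ by $1+\alpha$. Its iterates give $(X,y)\mapsto(\min\{X,0\},y)$.

Now consider maps of the axis $X=0$. Moving to $X=a$, rotating and returning to $X=0$ gives $y\mapsto y\cos\phi+a\sin\phi$. The map from Step 2, placed between two rotations, multiplies $y$ by a factor greater than one. By composition we obtain all affine maps of the axis.

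Next, rotate $(0,y)$ to $(y,y)/\sqrt2$ and apply the third map. A rotation and a return to the axis extract the component along $(-2,1)/\sqrt5$, which equals
$$\frac{y-2\min\{y,0\}}{\sqrt{10}}=\frac{|y|}{\sqrt{10}} .$$
Neither $\mathsf E_0$ nor the projection on the axis changes $y$. Hence
$$\mathsf T(d,z,m,y)=(0,0,0,\,9-6|y|)$$
is realizable. Let
$$K_{\pm1}=\{\xi:\ |d|,|z|,|m|\le1,\ \pm y\in[1,2]\},$$
and $K=K_1\cup K_{-1}$. Fix $\gamma>0$, a time $T$ and controls whose flow map is within $1/4$ of $\mathsf T$ on $K$. By appending a short interval if necessary, assume that $\sigma=0$ on some interval.

\medskip
4) \emph{Replacing the controls by one smooth signal.} Multiply each constant piece of $c$ by a nonnegative smooth cutoff supported inside its interval. Then $c$ and $\min\{c,0\}$ extend to smooth $T$-periodic functions. By Gronwall's inequality, we can keep the flow map within $1/2$ of $\mathsf T$ on $K$. Call the resulting trajectories from $K$ \emph{nominal}.

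Let $\zeta^\circ$ be the periodic solution of $\dot\zeta^\circ=\kappa(\min\{c,0\}-\zeta^\circ)$. Put $d^\circ=c-\zeta^\circ$ and $q^\circ=d^\circ+\dot d^\circ$. Choose $R$ so that, within distance one of the nominal trajectories,
\begin{equation}\label{Rbig}
|(1-\beta)d-z+v|+|q^\circ|+|\rho|+|c+d+z/k|\le R-1 .
\end{equation}
For signals $\psi(t)$ and $e(t)$, consider \eqref{tank} together with
\begin{equation}\label{exact}
\begin{aligned}
\dot d&=\sat_R\big(\psi+(1-\beta)d-z+v+e\big)-q^\circ-d,\\
\dot z&=k\kappa\big[\sat_R(R+c+d+z/k)-R\\
&\qquad\quad-\min\{c,0\}\big]-\kappa z .
\end{aligned}
\end{equation}
Under \eqref{Rbig}, the second equation is \eqref{auxz}. We now choose $\psi$, first for $e=0$.

Where $\sigma=1$, put $\psi=q^\circ+\rho$. The saturation is then inactive and we recover \eqref{aux}. Divide the set where $\sigma=0$ into short intervals. On each of them put $\psi=2R$ and then $\psi=-2R$, with durations such that $\psi/2-q^\circ$ has zero integral. Both durations are positive because $|q^\circ|<R$. On these intervals $\dot d=\psi/2-q^\circ-d$. This differs from \eqref{aux} by a forcing whose primitive tends uniformly to zero with the mesh. By Gronwall's inequality, the trajectories from $K$ can be made uniformly close to the nominal ones, which also preserves \eqref{Rbig}.

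Increasing $|\psi|$ on a saturated interval does not change these trajectories. Since both signs occur, we can arrange that
\begin{equation}\label{wref}
w^\circ=\psi+k(R+\zeta^\circ)-(1-\beta)d^\circ
\end{equation}
has zero mean. Finally, extend $\psi$ periodically and mollify it. This keeps the mean and is an arbitrarily small change in $L^1$.

The vector field in \eqref{tank} and \eqref{exact} is globally Lipschitz in $(\xi,\psi,e)$. We thus obtain a smooth $\psi$ and a number $e_0\in(0,1]$ with the following properties. For every continuous $e$ with $|e|\le e_0$, the trajectories from $K$ stay within $1/2$ of the nominal ones on $[0,T]$. Consequently:

(a) the time-$T$ map is within $1$ of $\mathsf T$ on $K$;

(b) on a fixed subinterval of $[0,T]$, the first saturation in \eqref{exact} equals $R$ along all these trajectories.

\medskip
5) \emph{The network.} We use $\varphi_{i,j}=R|\cdot|$ and $\Omega_i=[-R,R]$. Dividing all signals and limits by $R$ at the end gives the data in the theorem.

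Take two complete graphs, on the buses $1,\dots,N$ and $1',\dots,N'$, with susceptances $B_0$. Join each $i$ to $i'$ by a line of susceptance $\ell/2$, where $\ell=\sqrt2\gamma$. Let $\NC=\{1,1'\}$ and $D=D_0I$, with $D_0\ge1$. In Model II, give all other buses unit inertia. Omit the line limits until Step 7.

We seek antisymmetric solutions, in which every bus variable at $i'$ is the negative of that at $i$. The equations preserve this symmetry because the costs are even. It suffices to describe the buses $1,\dots,N$. There $L$ acts as $\ell$ on constant vectors, and as $\ell'=\ell+NB_0$ on vectors with zero sum.

Let $\mu^\circ$ and $\theta^\circ$ be $T$-periodic solutions of
$$\mu^\circ+2\dot\mu^\circ=w^\circ,\qquad\dot\theta^\circ=\ell w^\circ .$$
The second exists because $\langle w^\circ\rangle=0$. Put $p_0=2\dot\mu^\circ+\ell\theta^\circ$, and define the smooth injection
$$p_1=p_0+d^\circ,\quad p_i=p_0\ \ (2\le i\le N),\quad p_{i'}=-p_i .$$
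It does not depend on $B_0$ or $D_0$. Take the trackers at bus 1 equal, and write
\begin{gather*}
d_1=d^\circ+d,\qquad z_{1,j}=R+\zeta^\circ+z/k,\\
\frac1N\sum_{i=1}^N\mu_i=\mu^\circ+m,\qquad\frac1N\sum_{i=1}^N\hat\theta_i=\theta^\circ+\sqrt2\,y .
\end{gather*}
The average of $u_2$ over these buses is $2\dot\mu^\circ-2\epsilon d-2\gamma y$. Hence $(m,y)$ obeys \eqref{tank}, and the average of $\mu+u_2$ is $w^\circ+v$. Define $e$ by $w_1=w^\circ+v+e$. By \eqref{wref}, equations \eqref{dz} and \eqref{dd} become exactly \eqref{exact}.

The error $e$ is the sum of $\omega_1+u_{1,1}$ and the first entry of the zero-sum part of $\mu+u_2$. It is the output of an exponentially stable linear system with inputs $p_0$ and $d$. Let $\mathcal D_J$ be the set of $JT$-periodic functions bounded by $2R$ and with Lipschitz constant at most $4R$. For $d\in\mathcal D_J$, let $e[d]$ be the periodic output. We claim that, for large $B_0$ and $D_0$,
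\begin{equation}\label{esmall}
\|e[d]\|_\infty\le e_0\quad\text{for all $J$ and all }d\in\mathcal D_J .
\end{equation}

Let $g$ be the vector of injections minus loads. Both $g$ and $\dot g$ are bounded independently of $J$, $d$, $B_0$ and $D_0$. On zero-sum vectors, the transfer function from $g$ to $\mu+u_2$ is
$$\frac{s(s+\frac12)}{s^2+\ell'^2s+\ell'^2/2}.$$
In Model I, on the antisymmetric eigenspace of $CC^T$ with eigenvalue $h\in\{2,N+2\}$, the transfer function from $g$ to $\omega+u_1$ is
$$\frac{s(s+\frac12)}{s^2+(D_0/2+h)s+h/2}.$$
For large $B_0$ and $D_0$, each denominator factors as $(s+a_1)(s+a_2)$, with $0<a_1\le a_2$ and $a_2\to\infty$. The filters $s/(s+a_1)$ and $1/(s+a_2)$ have supremum-norm gains at most $2$ and $1/a_2$. Both outputs are thus $O(\|\dot g+g/2\|_\infty/a_2)$.

In Model II, put $F=CP$ and $\tilde F=F+LM\omega/D_0$. Then
\begin{gather*}
M\dot\omega+D_0\omega=g-F,\\
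D_0\dot{\tilde F}=L\big(g-\tilde F+LM\omega/D_0\big).
\end{gather*}
For periodic solutions, the first equation gives $\|\omega\|_\infty\le\|g-F\|_\infty/D_0$. The matrix $L$ is positive definite on antisymmetric vectors. After rescaling time by $D_0$, the second equation therefore gives
$$\|F\|_\infty=O\big(\|g\|_\infty+\|\omega\|_\infty/D_0\big)$$
for fixed $B_0$. Hence $\|\omega\|_\infty=O(1/D_0)$, while $u_{1,1}=0$. Choosing first $B_0$ and then $D_0$ proves \eqref{esmall} in both models.

\medskip
6) \emph{Periodic itineraries.} Let $(s_j)$ be a $J$-periodic sequence of signs, with indices read modulo $J$. The set
$$\mathcal K=\mathcal D_J\times K_{s_0}\times\dots\times K_{s_{J-1}}$$
is convex, and it is compact in the supremum norm. Given $(\hat d,\xi_0,\dots,\xi_{J-1})\in\mathcal K$, solve \eqref{tank} and \eqref{exact} on each interval $[jT,(j+1)T]$, starting from $\xi_j$ and using $e=e[\hat d]$. By (a), the endpoint has the form
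$$\big(b_j,\ 9-6|y_j|+\eta_j\big),\qquad b_j\in[-1,1]^3,\quad|\eta_j|\le1,$$
where $y_j$ is the last coordinate of $\xi_j$. Define
$$\xi_j'=\Big(b_{j-1},\ s_j\,\frac{9+\eta_j-y_{j+1}}6\Big).$$
The numerator lies in $[6,12]$, so $\xi_j'\in K_{s_j}$. On these pieces the function $q=\dot d+d$ is bounded by $2R$. Extend it periodically, and let $\hat d'$ be the periodic response of the filter $1/(s+1)$ to $q$. Then $\hat d'\in\mathcal D_J$.

We have defined a continuous map of $\mathcal K$ into itself, and it has a fixed point by Schauder's theorem. At that point $y_{j+1}=9-6|y_j|+\eta_j$, and the other coordinates match as well. So the pieces join into a $JT$-periodic trajectory, and uniqueness of the periodic response gives $d=\hat d$. Together with the periodic states of the linear system in Step 5, this is a $JT$-periodic solution of the closed loop with $\xi(jT)\in K_{s_j}$.

\medskip
7) \emph{The three statements.} These solutions are bounded uniformly in $J$ and in the sequence. Choose the line limits so wide that $A\hat\theta<b$ along all of them. They then solve \eqref{dppd} with $\nu=0$. Since $\mathbf1^Tp(t)=0$, we may also choose the limits so that zero load is strictly feasible for each $p(t)$ and for $\langle p\rangle$. Zero load minimizes the costs, which proves statement 1.

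Let $\Lambda$ be the closure of the set of states of these solutions at multiples of $T$, and let $\varsigma$ be the sign of $y$. The set $\Lambda$ is compact and forward invariant, and $|y|\ge1$ on it. Its set of itineraries is closed and contains all periodic sequences. It therefore contains all sequences, which proves statement 2.

Consider two solutions starting in $\Lambda$. The linear system \eqref{tank} with input $d$ is exponentially stable. So if the difference of the loads tends to zero, then $\Delta y\to0$, and the itineraries eventually agree.

Suppose instead that $\Delta\omega\to0$, and return to the vector notation of Section III. The signal $\Delta u_1$ is uniformly continuous, so Barbalat's lemma gives $\Delta u_1\to0$. Thus $\Delta\dot P\to0$ and $\Delta d+C\Delta P\to0$. It follows that the oscillation of $\Delta d$ over $[jT,(j+1)T]$ tends to zero. Property (b) passes to the closure, so each such period contains an interval of fixed length on which $\Delta\dot d=-\Delta d$. These two facts force $\Delta d\to0$, and again the itineraries eventually agree. This proves statement 3. \hfill$\blacksquare$

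\end{document}
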